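# Tight Bounds of Randomized Incremental Cover Trees for Dynamic Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental cover tree (ICT) selects $k$ diverse points out of $n$ by running a greedy algorithm on its highest layer with at least $k$ nodes. Marienwald et al. proved that the approximation factor is 6 for base 2. Their worst-case example needs a particular insertion order, and they asked how likely the worst case is. We show that it can be overwhelmingly likely. For $k\ge8$, small $\varepsilon$ and sufficiently large $n/k$, the probability that a random order achieves $6-\varepsilon$ is $(k/n)^{\Theta(k/\log(1/\varepsilon))}$ on the worst pool, even on the real line.

Randomizing the radii does help: it lowers the expected factor to $2+2/\ln2\approx4.89$. We prove that this is optimal by constructing a metric space that is a worst case for *all radii at once*. The construction gives the exact factor for every base, every number of trees and every number of additional layers read. For base 2, even exponentially many (in $k$) reshuffled trees with radii chosen in hindsight cannot beat 4, which one deterministic tree achieves by reading one more layer. These lower bounds hold in general metrics, for $k\ge8$ and large $n/k$, whenever consecutive radii have ratio at most the base and insertions leave the layers of earlier points unchanged.

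## 1 Introduction

Search engines and recommender systems often have to present a few dissimilar items from a changing pool. The standard formulation is the following.

**Definition 1** (Diversification problem). Given a pool $V$ of $n$ points with metric $d$ and an integer $2\le k\le n$, find a $k$-subset $S\subseteq V$ that maximizes
$$div(S)=\min_{p\ne q\in S}d(p,q).$$
We denote the optimum by $d^*$ and call $d^*/div(S)$ the *ratio* of $S$.

The greedy max-min (GMM) algorithm guarantees ratio 2, which is optimal in polynomial time unless P = NP [9]. For dynamic pools, Drosou and Pitoura [4] proposed to select from one layer of a cover tree [1], with guarantee 8 for base 2. Marienwald, Pronobis, Müller and Nakajima [7] improved this to 6 for the variants ICT Greedy and ICT Inherit, and gave a matching example. Reading deeper layers brings the factor towards 2 at the price of a larger candidate set [8, 11].

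The ratios measured in [7] are far below 6. Since the matching example depends on the insertion order, the authors concluded that the worst case is very improbable, and left its probability open. This suggests improving ICT by randomization. One can shuffle the input, as Jahanseir and Sheehy [6] do to bound the construction time of net-trees. One can multiply all radii by a random factor, which turns 8 into $2e$ in incremental and hierarchical clustering [2, 3]. One can also keep several structures with staggered radii, as in streaming $k$-center [5, 10]. We know of no earlier lower bound for ICT under any of these modifications.

We determine how much they can achieve. Table 1 shows the resulting factors. The main obstacle is that the example of [7] is tuned to one sequence of radii. Our example combines a line with an ultrametric so that every sequence of radii finds its own bad chain of points. We also answer the question of [7] for ICT Greedy and ICT Inherit, up to a constant factor in the exponent of the probability.

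| Extra layers | Radii | One tree | Two trees | $m\to\infty$ trees |
|---|---|---|---|---|
| 0 | fixed | 6 | 4.83 | 4 |
| 0 | random | 4.89 | 4.39 | 4 |
| 1 | fixed | 4 | 3.41 | 3 |
| 1 | random | 3.44 | 3.20 | 3 |

*Table 1: Tight factors (rounded) for base 2 and $k\ge8$ in general metrics, in expectation for random radii. Each entry is the same for adversarial and for random insertion order. The entry 6 for adversarial order is from [7].*

## 2 Background

Throughout, $b>1$ is the base and $K=b/(b-1)$.

### 2.1 Greedy Max-Min (GMM) Algorithm

GMM starts from one point of a candidate set. It repeatedly adds a candidate farthest from the selected points until it has $k$ of them. All our results hold for every starting point and every way of breaking ties.

### 2.2 Incremental Cover Tree (ICT) Approaches

**Definition 2** (Schedule). A *$b$-schedule* is a strictly increasing sequence $\rho=(\rho_i)_{i\in\mathbb Z}$ of radii, with limits $0$ and $\infty$, such that $\rho_{i+1}\le b\rho_i$. It is *geometric* if $\rho_{i+1}=b\rho_i$ for all $i$.

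A cover tree with schedule $\rho$ has layers $C_i\subseteq V$, with $C_i=V$ for all sufficiently small $i$, satisfying:

1. *Nesting:* $C_i\subseteq C_{i-1}$.
2. *Covering:* each point of $C_{i-1}$ is within $\rho_i$ of $C_i$.
3. *Separation:* distinct points of $C_i$ are more than $\rho_i$ apart.

The tree is *incremental* if the layers of each point are fixed when it arrives and the invariants hold after every arrival. The first point belongs to all layers. The standard insertion of [1] is of this kind, and we allow any such rule. Every incremental tree obeys the following.

* **(I1)** If $p\in C_{i-1}$ and all earlier points of $C_i$ are farther than $\rho_i$ from $p$, then $p\in C_i$. By induction, $p\in C_i$ whenever all earlier points are farther than $\rho_i$ from $p$.
* **(I2)** If $p$ is within $\rho_i$ of another point of $C_i$, then $p\notin C_i$.

The *termination level* $t$ is the largest level with $|C_t|\ge k$. **ICT Greedy** runs GMM on $C_t$. **ICT Inherit** starts from $C_{t+1}$ and completes it greedily from $C_t$.

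**Proposition 1** [7]. *For $\rho_i=b^i$, both methods have ratio at most $\alpha=2+2K$. The bound is tight for $k=2$ under an adversarial order and starting point.*

### 2.3 Reading Deeper Layers

Fix an integer $s\ge0$ and put $H=b^s$. *Depth-$s$ ICT* runs ICT Greedy or ICT Inherit. If $s\ge1$, it also runs GMM on $C_{t-s}$, following the idea of [8, 11], and returns the better set. Our lower bounds apply to a larger class of selections.

**Definition 3** (Depth-$s$ output). A $k$-subset of $C_{t-s}$ is a *depth-$s$ output* if it contains $C_{t+1}$, or if it results from GMM on one of $C_t,\dots,C_{t-s}$.

This includes the optimal completion of $C_{t+1}$ within $C_{t-s}$.

## 3 Theoretical Analysis

The factors in Table 1 are values of
$$\alpha_s(\tau)=2+\frac{2b^{\tau-s}}{b-1},\qquad 
\bar\alpha_s(m)=\int_0^1\alpha_s(u/m)\,du=2+\frac{2b^{-s}}{b-1}\cdot\frac{m(b^{1/m}-1)}{\ln b}.$$
In particular,
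$$\alpha_0(1)=\alpha,\qquad \bar\alpha_0(1)=2+\frac2{\ln b},\qquad \alpha_s(0)=\alpha_{s+1}(1).$$

**Theorem 1.** *Draw $U$ uniformly from $[0,1)$ and keep $m$ cover trees with radii $b^{\,i+(U+l)/m}$, for $l=0,\dots,m-1$. Return the best of their depth-$s$ ICT solutions. For every pool and all insertion orders, the ratio is always at most $\alpha_s(1/m)$, and its expectation is at most $\bar\alpha_s(m)$.*

We sketch the argument and give the proof in Appendix A. Define
$$g_\rho(x)=\min_i\max\{H\rho_i,\;x-K\rho_i\},\qquad \varphi_\rho(x)=\frac{2x}{g_\rho(x)}.\tag{1}$$
The separation and covering argument of [7] bounds the ratio of a geometric tree by $\varphi_\rho(d^*/2)$. This quantity is periodic in the logarithm of the scale, and we average over one period. Only the invariants are used, so the theorem also holds after deletions.

## 4 Tightness of Performance Bounds

An average of worst-case bounds need not be tight, because different radii could require different bad pools. Our main result shows that one pool serves for all of them.

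**Theorem 2.** *For $b>1$, $s\ge0$ and $0<\varepsilon<1$ there are $c,\Gamma>0$ with the following property. For all $k\ge8$, $n\ge\Gamma k$ and $x>0$ there is an $n$-point metric space such that, with probability at least $1-(k/n)^{ck}$ over a uniformly random insertion order,*
$$\frac{d^*}{div(S)}\ge(1-\varepsilon)\,\varphi_\rho(x)$$
*simultaneously for all $b$-schedules $\rho$, all incremental cover trees with that schedule and order, and all their depth-$s$ outputs $S$.*

The proof is in Appendix B. The pool contains arms of points $y_0,y_1,\dots$ that move away from a center. Each $y_a$ has exactly the same distance $b^{-a/M}$ to its next $M$ successors. Whatever the radius, some point of the arm is forced into the corresponding layer and keeps these successors out. The arm nevertheless extends nearly as far as the covering property permits. Clusters of near-duplicates make a random order reveal the arm from the inside outwards.

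**Corollary.** *Fix $b,s,m$ and $\varepsilon>0$. Let $k\ge8$, and let $n/k$ be sufficiently large in terms of these parameters. Consider incremental cover trees with $b$-schedules, each built in a uniformly random order, and take the best of all their depth-$s$ outputs. For some $c=c(b,s,\varepsilon)>0$:*

1. *For any $m$ fixed schedules, some pool has ratio at least $\alpha_s(1/m)-\varepsilon$ with probability at least $1-m(k/n)^{ck}$.*
2. *For any joint distribution of $m$ schedules chosen without seeing the data, some pool has expected ratio at least $\bar\alpha_s(m)-\varepsilon$.*
3. *Some pool has ratio at least $\alpha_{s+1}(1)-\varepsilon$ with probability at least $1-(k/n)^{ck/2}$, even if up to $(n/k)^{ck/2}$ random orders are tried and the schedules are chosen afterwards.*

The proof is in Appendix C. Both bounds of Theorem 1 are therefore tight, and irregular radii do not improve them. By part 3, all this randomization is worth at most one additional layer of a single deterministic tree.

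We now return to the setting of [7] and to the probability of its worst case.

**Theorem 3.** *For every $b>1$ there are $c_1,c_2,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$ and $\Lambda=\ln(1/\varepsilon)$. Use radii $b^i$, a uniformly random insertion order, and ICT Greedy or ICT Inherit.*

*(a) For every pool with $n\ge k\ge2$,*
$$\Pr\big[d^*/div(S)\le\alpha-\varepsilon\big]\ge(k/n)^{c_1k/\Lambda}.$$

*(b) If $k\ge8$ and $n/k\ge\Lambda^{c_1\Lambda}$, some pool of $n$ real numbers has*
$$\Pr\big[d^*/div(S)\le\alpha-\varepsilon\big]\le(k/n)^{c_2k/\Lambda}.$$

The proof is in Appendix D. Part (b) uses the one-dimensional case of our construction. For part (a), every optimal point has two consecutive nested balls of comparable population. If the first arrival in the larger ball falls in the smaller one, it enters a high layer and shortens the covering chain.

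## 5 Conclusion

Random insertion order does not improve the approximation factor of ICT Greedy or ICT Inherit. Any explanation of the good ratios observed in [7] must therefore use properties of the data. Random radii improve the factor from $2+2b/(b-1)$ to exactly $2+2/\ln b$ in expectation, and additional trees approach the guarantee of one additional layer.

Our hard pools have very uneven density, and we do not claim that those of Theorem 2 are Euclidean. The tight factor for random radii in Euclidean space remains open. Our lower bounds also do not cover trees that move earlier points between layers during an insertion.

## A Proof of Theorem 1

### A.1 Bound on the Diversity

**Lemma 1.** *For a geometric schedule, depth-$s$ ICT has ratio at most $\varphi_\rho(d^*/2)$.*

*Proof.* Let a greedy run on a layer $C$ produce $S$, and let $\delta$ be the distance of its last pick from the other $k-1$ points. These points cover $C$ within $\delta$. The distances of successive picks do not increase, so $\delta\le div(S)$. For ICT Inherit this also uses that $\delta\le\rho_{t+1}$, while the points of $C_{t+1}$ are more than $\rho_{t+1}$ apart.

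Two points of an optimal set $S^*$ have the same nearest point among those $k-1$. Hence
$$d^*\le2\,div(S)+2\max_{p\in S^*}d(p,C).\tag{2}$$
By covering, $d(p,C_i)\le\sum_{l\le i}\rho_l=K\rho_i$. The run on $C_{t-s}$ therefore has diversity at least $d^*/2-K\rho_{t-s}$. The run on $C_t$ has diversity above $\rho_t=H\rho_{t-s}$. The larger of these values is at least $g_\rho(d^*/2)$. ∎

### A.2 Distribution of the Bound

**Lemma 2.** *For each $\tau\le1$ there is $c_\tau$ such that, for every $b$-schedule, $\varphi_\rho(x)>\alpha_s(\tau)$ if and only if*
$$\log_bx-c_\tau\in\bigcup_i\big(\log_b\rho_i,\ \log_b\rho_i+1-\tau\big).$$
*In particular, $\alpha_s(0)\le\varphi_\rho(x)\le\alpha_s(1)$.*

*Proof.* Put $z=b^{\tau-s}/(b-1)$, so that $\alpha_s(\tau)=2+2z$. By (1), $g_\rho(x)<x/(1+z)$ holds exactly when, for some $i$,
$$H(1+z)\rho_i<x<K(1+z)\rho_i/z.$$
The quotient of the two endpoints is $K/(Hz)=b^{1-\tau}$, so we take $c_\tau=\log_b(H(1+z))$. For $\tau=1$ the intervals are empty. For $\tau<0$ they cover $\mathbb R$, since consecutive left endpoints are at most 1 apart. ∎

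For radii $b^{i+\theta}$ and $\tau\in[0,1]$, Lemma 2 says that $\varphi_\rho(d^*/2)\le\alpha_s(\tau)$ exactly when $\theta$ lies in a certain closed arc of length $\tau$ in $\mathbb R/\mathbb Z$. One of the offsets $(U+l)/m$ lies in this arc with probability $\min\{1,m\tau\}$, and always if $\tau=1/m$. So the smallest of the $m$ bounds of Lemma 1 is distributed as $\alpha_s(U/m)$ and never exceeds $\alpha_s(1/m)$. ∎

## B Proof of Theorem 2

### B.1 The Core

Choose integers $N\ge M\ge1$ and a real $0<\mu\le1/H$. For $0\le a\le N$ put
$$u_a=b^{-a/M},\qquad h_a=H+\mu+K(1-u_a).$$
A *core* consists of a center $o$, also written $v_s$, and two arms. Each arm is a list of $L=s+N+1$ *sites*
$$v_{s-1},\dots,v_0,\ y_0,\dots,y_N.$$
For $s=0$ the list starts at $y_0$. The center has height 0, each $v_l$ with $l<s$ has height $H$, and $y_a$ has height $h_a$.

The distance between sites on different arms is the sum of their heights. On one arm together with the center, set
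$$\begin{aligned}
d(v_l,v_{l'})&=b^l &&(0\le l'<l\le s),\\
d(v_l,y_a)&=\max\{b^{l-s}h_a,\ h_a-H\}&&(0\le l\le s),\\
d(y_a,y_{a'})&=\max\{u_a,\ h_{a'}-h_a\}&&(a<a').
\end{aligned}$$
For $s=0$ and $M=1$ this is essentially the example of [7].

To verify the triangle inequality, let $\pi(z)$ be the height of $z$, with opposite signs on the two arms. Then $d$ is the maximum of the following pseudometrics:

* The line distance $|\pi(z)-\pi(z')|$.
* The ultrametric $\max\{\omega(z),\omega(z')\}$ for $z\ne z'$, where $\omega(v_l)=b^l$ and $\omega(y_a)=u_a$.
* For each site $v=v_l$ with $l<s$, the distance $|\psi_v(z)-\psi_v(z')|$, where $\psi_v(v)=0$ and $\psi_v(z)=b^l\max\{1,|\pi(z)|/H\}$ for $z\ne v$.

Indeed, the third kind is dominated by the line distance on pairs that do not contain $v$, and on the other pairs the maximum gives the stated values.

We record two identities:
$$d(y_a,y_{a'})=u_a\quad(a<a'\le a+M),\qquad d(v_0,y_a)=h_a/H\quad(a\le M).\tag{3}$$
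The first holds because $K(u_a-u_{a'})\le Ku_a(1-1/b)=u_a$. The second is equivalent to $(h_a-H)(1-1/H)\le1$, which follows from $h_a-H\le1+1/H$.

All heights are at most $E/2$, where $E=2(H+K+1)$. Distances between distinct sites of a core lie in $[u_N,E]$.

### B.2 The Pool

Put $J=\lfloor k/4\rfloor\ge2$, $D=2bE$ and $P_r=5D\cdot3^r$. For $r=1,\dots,J$, *block* $r$ consists of a core, whose sites have positions $P_r+\pi(z)$, and two *anchors* at positions $P_r\pm D$. Add $k-4J$ *single sites* at positions $P_{J+1},P_{J+2},\dots$.

We call the cores, anchors and single sites the *parts*. There are $k-J$ of them. The distance between sites of different parts is the difference of their positions, and it exceeds $bE$. This defines a metric: it is the maximum of the position difference and the metric that equals $d$ inside a core and $E$ between parts.

Fix $0<\eta\le\min\{1/4,u_N/b\}$. The pool $V$ replaces each site by a *cluster* of distinct points. We require:

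**(P)** Each distance in $V$ is within $\eta$ of the corresponding site distance. For points of different clusters, it exceeds a radius $\rho_i$ if and only if the site distance does.

For Theorem 2, use distance $\eta$ inside a cluster and the exact site distance between clusters. This is a metric, and it satisfies (P) for all schedules.

The anchors, the single sites and the two sites $y_N$ of every core are $k$ sites at pairwise distance at least $2h_N$. Thus
$$d^*\ge2h_N-\eta.\tag{4}$$

Put $A=2K+4$ and assume
$$n/k\ge(4^{A+1}L)^{2L}.\tag{5}$$
We use the familiar device of geometric multiplicities to control the order. Let $W=(n/k)^{1/L}$ and $w=\lfloor W\rfloor$. The clusters along each arm have sizes $w^{L-1},\dots,w,1$. Each center gets $w^L$ points, and each anchor and single site gets one. A block then has at most $3w^L$ points, so the total is at most $kw^L\le n$. Add the remaining points to one center.

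The *leader* of a cluster is its first point to arrive, and we denote it by the name of its site. A core is *orderly* if, on both arms, the leaders arrive in the order $o,v_{s-1},\dots,v_0,y_0,\dots,y_N$. Let $F$ be the number of cores that are not orderly.

**Lemma 3.** $\Pr[F\ge J/(2A)]\le(k/n)^{k/(32AL)}$.

*Proof.* Fix an arm and a site in the list above. The later clusters of that arm together have at most $1/(w-1)$ times as many points as this site. So one of their points precedes its leader with probability at most $1/(w-1)$. By a union bound and (5), a core fails to be orderly with probability at most
$$\frac{2L}{w-1}\le\frac{4L}{W}\le4^{-A}W^{-1/2}.$$
The relative orders in different cores are independent. The probability in question is therefore at most
$$2^J\big(4^{-A}W^{-1/2}\big)^{J/(2A)}=W^{-J/(4A)}.$$
Finally, $J\ge k/8$. ∎

This event does not refer to a schedule. The rest of the argument is deterministic.

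### B.3 The Layers of an Orderly Core

Fix a $b$-schedule satisfying (P) and an incremental tree. Let $j$ satisfy $\rho_j<1\le\rho_{j+1}$. Then $\rho_{j+l}<b^l$ for all $l\ge0$. By (I1), the first point of every part lies in $C_{j+s+1}$.

The layer $C_j$ contains only leaders. To see this, choose $l\le j$ with $\rho_l<u_N\le\rho_{l+1}$. All leaders lie in $C_l$ by (I1). Since $\eta\le u_N/b\le\rho_l$, (I2) excludes all other points from $C_l$.

Define three indices, which depend only on the schedule:

* $f$ is the least index with $u_f\le\rho_j$. As $1/b\le\rho_j<1$, we have $1\le f\le M$.
* $e$ is the least index $a$ such that $a=f$ or $h_a>H\rho_{j+1}$.
* $i^*=j+1$ if $h_e>H\rho_{j+1}$, and $i^*=j$ otherwise.

**Lemma 4.** *In an orderly core,*

*(a) $C_{i^*+s}$ contains $o$ and a point of each arm;*

*(b) $C_{i^*}$ contains no $y_a$ with $a>e$.*

*Proof.* The center is the first point of its part, so $o\in C_{j+s+1}$. Fix an arm. The distance to all earlier points is at least $b^{l+1}$ for $v_l$ with $l<s$, at least 1 for $y_0$, and at least $u_{a-1}$ for $y_a$ with $a\ge1$. For the first site of the arm it is at least $H$. Hence (I1) gives
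$$v_l\in C_{j+l+1}\quad(0\le l\le s),\qquad y_0,\dots,y_f\in C_j.\tag{6}$$

*No $y_a$ with $a>f$ lies in $C_j$.* Let $l$ be the least level with $\rho_l\ge u_{a-1}$, so $l\le j$. Let $a'$ be the least index with $u_{a'}\le\rho_l$, so $1\le a'<a$. Since $u_{a'-1}>\rho_l$, (I1) gives $y_{a'}\in C_l$. Moreover,
$$u_{a'}\le\rho_l\le b\rho_{l-1}<b\,u_{a-1},$$
which implies $a\le a'+M$. By (3), $d(y_{a'},y_a)=u_{a'}\le\rho_l$. So (I2) gives $y_a\notin C_l$, and hence $y_a\notin C_j$.

*Case A: $i^*=j$.* Here $e=f$, so (b) has just been proved. The first site of the arm lies in $C_{j+s}$ because $\rho_{j+s}<H$. This proves (a).

*Case B: $i^*=j+1$.* For $a<e$, (3) gives $d(v_0,y_a)=h_a/H\le\rho_{j+1}$. Thus $y_a\notin C_{j+1}$ by (6) and (I2). All points of $C_{j+1}$ that precede $y_e$ are consequently at distance at least $h_e/H>\rho_{j+1}$ from it. By (6) and (I1), $y_e\in C_{j+1}$.

For $e<a\le f$ we have $d(y_e,y_a)=u_e\le\rho_{j+1}$, so $y_a\notin C_{j+1}$. This proves (b).

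For (a), if $\rho_{j+s+1}<H$, then the first site of the arm lies in $C_{j+s+1}$. Otherwise $\rho_{j+l+1}\ge b^l$ for all $0\le l\le s$. By (6) and (I2), no $v_{l'}$ with $l'<l$ lies in $C_{j+l+1}$. All points of $C_{j+l+1}$ that precede $y_e$ are therefore at distance at least
$$b^{l-s}h_e>b^l\rho_{j+1}\ge\rho_{j+l+1}$$
from it. Applying (I1) for $l=1,\dots,s$ gives $y_e\in C_{j+s+1}$. ∎

### B.4 Bound on the Diversity

**Lemma 5.** *If $F<J/(2A)$, every depth-$s$ output $S$ has $div(S)\le h_e+\eta$.*

*Proof. The termination level.* The layer $C_{i^*+s}$ contains a point of each part, and at least three points of each orderly core. Its size is at least $(k-J)+2(J-F)\ge k$. Hence $t\ge i^*+s$, and all candidates lie in $C_{t-s}\subseteq C_{i^*}$.

There are fewer than $k$ parts, so two leaders in $C_t$ share a core. This gives $\rho_t<E$ and $\rho_{t+1}<bE$. By (I1), $C_{t+1}$ contains all anchors and the center of every orderly core.

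*The centers.* We claim that, with at most one exception, every orderly core that meets $S$ has its center in $S$. This is clear if $S\supseteq C_{t+1}$.

Otherwise $S$ comes from GMM. Consider a block with an orderly core that does not contain the starting point. We show that its picks begin with the two anchors, followed by the center. Each comparison below has margin at least $1>2\eta$, so site distances suffice.

If the block has index $r$, the numbers $|P_r-P_{r'}|$ for $r'\ne r$ are distinct multiples of $5D$, because the powers of 3 contain no three-term arithmetic progression. Each is at least $30D$, and the corresponding site distances differ from it by at most $2D$. Before the first pick in the block, all its sites therefore have the same nearest selected position, which lies outside the block.

The first pick is thus the anchor on the opposite side. The second is the other anchor. After that, a core site $z$ has distance $D-|\pi(z)|$ from the selected set, so the third pick is $o$. This proves the claim.

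*Counting.* Suppose $div(S)>h_e+\eta$. Then the sites of $S$ are pairwise more than $h_e$ apart.

On one arm, any two of $o,v_{s-1},\dots,v_0,y_0,\dots,y_e$ are within $h_e$. By Lemma 4(b), an orderly core contributes at most two points to $S$, and only one if its center is selected.

Any other core contributes at most three sites of the form $v_l$, including the center. Its selected sites $y_a$ on one arm have heights more than 1 apart, so there are at most $K+1$ per arm. Such a core contributes at most $2K+5=1+A$ points. Altogether,
$$|S|\le(k-J)+1+AF<k-J+1+J/2\le k,$$
a contradiction. ∎

### B.5 Choice of the Parameters

First let $x=H+K$. The maximum in (1) is its first term when $\rho_i\ge1$ and its second term otherwise. Thus
$$g_\rho(x)=\min\{H\rho_{j+1},\ H+K(1-\rho_j)\}\ge H.$$
If $e=0$, then $h_e\le g_\rho(x)+\mu$. If $e\ge1$, minimality gives $h_{e-1}\le H\rho_{j+1}$ and $u_{e-1}>\rho_j$, so $h_{e-1}\le g_\rho(x)+\mu$. In both cases,
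$$h_e\le g_\rho(x)+\mu+K(1-b^{-1/M}).$$
By (4) and Lemma 5, whenever $F<J/(2A)$,
$$\frac{d^*}{div(S)}\ge\frac{2x-2Kb^{-N/M}-\eta}{g_\rho(x)+\mu+K(1-b^{-1/M})+\eta}.$$
Choose $\mu$ small and $M$ large, then $N$ large, then $\eta$ small, all in terms of $b,s,\varepsilon$ only. Since $g_\rho(x)\ge1$, the right side is at least $(1-\varepsilon)\varphi_\rho(x)$ for every schedule. Lemma 3 gives the theorem with $c=1/(32AL)$ and $\Gamma$ from (5).

For any other $x$, multiply all distances by $x/(H+K)$. The class of $b$-schedules is closed under scaling, and $\varphi_{\lambda\rho}(\lambda x)=\varphi_\rho(x)$ for all $\lambda>0$. ∎

## C Proof of the Corollary

Fix a $b$-schedule and $\tau\in[0,1]$. Consider a gap of length $\gamma\le1$ between consecutive left endpoints in Lemma 2. The intervals leave at most $\max\{0,\gamma-1+\tau\}\le\tau\gamma$ of it uncovered. The gaps meeting an interval of length $T$ have total length at most $T+2$.

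Let $X$ be uniform on $[0,T]$ and independent of the $m$ schedules. Let $\Phi(X)$ be the minimum of $\varphi_\rho(b^X)$ over these schedules. A union bound gives
$$\Pr[\Phi(X)\le\alpha_s(\tau)]\le m'\tau,\qquad m'=m(1+2/T).\tag{7}$$
Below we apply Theorem 2 with accuracy $\varepsilon/(3\alpha_s(1))$. By Lemma 2, this loses at most $\varepsilon/3$ in the ratio.

1. Choose $\tau<1/m$ with $\alpha_s(\tau)\ge\alpha_s(1/m)-\varepsilon/3$, and $T$ with $m'\tau<1$. By (7), some value of $X$ has $\Phi(X)>\alpha_s(\tau)$. Use the pool for $x=b^X$ and a union bound over the $m$ orders.

2. By (7), $\Phi(X)$ stochastically dominates $\alpha_s(U/m')$. For large $T$, its expectation is at least $\bar\alpha_s(m')\ge\bar\alpha_s(m)-\varepsilon/3$. Fix a value of $X$ for which the expectation over the schedules is at least this large, and use the pool for $x=b^X$. The failure events of Theorem 2 reduce the expectation by at most $\alpha_s(1)\,m(k/n)^{ck}$. This is at most $\varepsilon/3$ for large $n/k$.

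3. By Lemma 2, $\varphi_\rho(x)\ge\alpha_s(0)=\alpha_{s+1}(1)$ for every schedule. Use the pool for any $x$ and a union bound over the orders. ∎

## D Proof of Theorem 3

### D.1 Every Pool Has Good Orders

Put $\lambda=2b-1$ and $Q=\lfloor\log_\lambda(1/\varepsilon)\rfloor$. For small $\varepsilon$, we have $Q\ge1$ and $Q=\Theta_b(\Lambda)$.

Fix an optimal set $S^*$. For $p\in S^*$ and $0\le l\le Q$, let $B_l(p)\subseteq V$ be the closed ball around $p$ of radius $r_l=\lambda^{-l}d^*/6$. Balls around different optimal points are disjoint.

The product of the $Q$ quotients $|B_{l+1}(p)|/|B_l(p)|$ is at least $1/|B_0(p)|$. For each $p$, fix $l<Q$ whose quotient is at least $|B_0(p)|^{-1/Q}$. Consider the event that the first point $q$ to arrive in $B_l(p)$ lies in $B_{l+1}(p)$. These $k$ events are independent. By the AM–GM inequality, they all occur with probability at least
$$\prod_{p\in S^*}|B_0(p)|^{-1/Q}\ge(k/n)^{k/Q}.$$

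Assume they do, and fix $p$ with its $l$ and $q$. All points preceding $q$ are farther than $r_l-r_{l+1}=2(b-1)r_{l+1}$ from it. Let $i$ be the largest level with $\rho_i\le2(b-1)r_{l+1}$. Then $q\in C_i$ by (I1), and $K\rho_i>2r_{l+1}$ by maximality.

If $i\ge t$, then $d(p,C_t)\le d^*/6$. If $i<t$, covering gives
$$d(p,C_t)\le r_{l+1}+K(\rho_t-\rho_i)\le K\rho_t-r_Q\le K\,div(S)-\varepsilon d^*/6.$$
Substitute these alternatives into (2). The ratio is at most
$$\max\Big\{3,\ \frac{\alpha}{1+\varepsilon/3}\Big\}\le\alpha-\varepsilon,$$
where we used $\alpha>4$ and $\varepsilon<1$. This proves (a).

### D.2 A Hard Pool on the Line

Use the construction of Appendix B with
$$s=0,\qquad M=1,\qquad\mu=\frac{\varepsilon}{2\alpha},\qquad N=\lceil\log_b(2K/\mu)\rceil,$$
and with $\eta\le\mu$ in addition. Now $h_{a+1}-h_a=u_a$, so every site distance is a difference of positions. The sites therefore form a subset of $\mathbb R$.

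Choose $1<\theta<\min\{1+\mu,b\}$ such that no site distance equals a radius $\rho_i=\theta b^i$. Only finitely many values are excluded. Place the points of each cluster at distinct real numbers so close to their site that (P) holds for this schedule.

Here $\rho_{j+1}=\theta<h_0$, so $e=0$. Whenever $F<J/(2A)$, (4) and Lemma 5 give
$$\frac{d^*}{div(S)}\ge\frac{2(1+K)+2\mu-2Kb^{-N}-\eta}{1+\mu+\eta}\ge\frac{\alpha}{1+2\mu}>\alpha-\varepsilon.$$
Since $L=N+1=O_b(\Lambda)$, the hypothesis $n/k\ge\Lambda^{c_1\Lambda}$ implies (5) for sufficiently large $c_1$. Lemma 3 bounds the remaining probability by $(k/n)^{c_2k/\Lambda}$. Dividing all coordinates by $\theta$ turns the radii into $b^i$, which proves (b). ∎
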